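\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\MAtt}{\operatorname{MAtt}}
\newcommand{\MLP}{\operatorname{MLP}}
\newcommand{\In}{\mathcal{I}}

\title{Universality of Causal Transformers Across Context Lengths\\
by Orthogonal Projection}
\author{Claude}
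\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A transformer reuses its weights at every context length, so an expressivity
guarantee should cover all lengths at once. Furuya, de Hoop, and Peyr\'e
recently proved such a guarantee: on token sequences with a common modulus of
continuity, one masked-attention block and one ReLU readout approximate any
continuously extendable causal family, uniformly in the length. Their argument
compactifies the evaluation states, passes to a quotient made of probability
measures, and applies the Stone--Weierstrass theorem there. We give a short
proof of the full theorem that needs none of these steps. It rests on one exact
identity: when its score is linear in position, a softmax head computes a
normalized Laplace integral of the piecewise-constant input, with no
discretization error. The attention output therefore determines an orthogonal
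projection of the observed history in \(L^2\), and the readout only has to
apply the target to that projection. The same identity gives the
continuous-time theorem. The attention blocks are explicit, depend on the
target only through their number of heads, and have scores that ignore token
content.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The weights of a transformer do not depend on how many tokens it reads, which
raises the question whether one network can approximate a causal rule at all
lengths simultaneously. \citet{furuya2026universality} proved that it can,
provided that the tokens sample a regular signal on a fixed horizon and the
rule has a limit under grid refinement. We derive their theorem from an exact
formula for attention with positional scores and from elementary properties of
projections in a Hilbert space.

\paragraph{Transformer universality across lengths.}
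Early universality theorems for the architecture of
\citet{vaswani2017attention} concern a fixed number of
tokens~\citep{yun2020transformers}. \citet{furuya2025transformers} lifted this
restriction by viewing a context as a probability measure, separating measures
with a Laplace-type transform computed by attention, and invoking
Stone--Weierstrass. \citet{furuya2026universality} adapt that method to a
shallow causal architecture on all uniform grids. They build a compact space of
finite and continuous evaluation states, prove that the target is continuous
and causal on it, and identify its causal quotient with a weakly compact set of
token--position laws. We know of no other proof of their theorem. We keep two
of their devices: heads with a constant query that write to separate
coordinates, and a uniform head that reveals the grid spacing.

\paragraph{Linear memories with nonlinear readouts.}
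Our strategy comes from systems theory, where causal operators are approximated
by linear filters followed by a static nonlinearity~\citep{boyd1985fading}. The
closest arguments reconstruct the input from the filter outputs and then apply
the target. \citet[Lemma~3.5]{lanthaler2023oscillators} do this for continuous
paths with sine transforms. \citet{orvieto2024universality} do it at a fixed
length by inverting a Vandermonde matrix, and join finitely many readouts along
a counter. Storing the past as an \(L^2\) projection is the principle of
HiPPO~\citep{gu2020hippo}, and density of exponential sums underlies the
approximation theory of linear recurrences~\citep{li2022approximation}. Within
attention, scores linear in position are the ALiBi biases
of~\citet{press2022train}; \citet{wang2024understanding} use them to
approximate memory kernels at a fixed time step. The present problem also
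requires one readout to cope with softmax normalization on every grid, and with
targets that agree across grids only asymptotically.

\paragraph{Projections, stopped paths, and exact discretization.}
Approximating an operator through finite-rank projections of its input is
standard in operator learning; see, for example, \citet{schwab2023lipschitz}.
Encoding causality by stopped paths comes from functional It\^o
calculus~\citep{dupire2019functional,cont2013functional} and is used for
neural approximation by \citet{cuchiero2026global}. Our key identity is a
normalized form of the classical zero-order-hold formula, by which an
exponential filter acts exactly on piecewise-constant inputs.
\citet[proof of Lemma~D.6]{furuya2026universality} also write masked sums as
integrals of step paths, but their kernels are step functions that change with
the grid. Here the kernel is the same on every grid.

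\paragraph{Contributions and organization.}
Section~\ref{sec:framework} recalls the setting and states
Theorem~\ref{thm:discrete}. This is the main result of
\citet[Theorem~2.4]{furuya2026universality}, with the same hypotheses,
architecture, and norm bounds, supplemented by an explicit choice of attention
block. Our contribution is its proof, which consists of three short lemmas and
a split into long and short sequences. The continuous-time statement,
Theorem~\ref{thm:path}, takes one further paragraph.
Appendix~\ref{app:proof} contains both proofs in full. Apart from textbook
analysis, they use only the finite-dimensional approximation theorem for ReLU
networks.

\section{All-resolution universality by projection}
\label{sec:framework}

We work in the setting of \citet{furuya2026universality}. The dimensions
\(d,d'\geq1\) are fixed and \([n]\eqdef\{1,\ldots,n\}\). Euclidean and uniform
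norms are written \(\norm{\cdot}\) and \(\norm{\cdot}_\infty\), and
\(\norm{\cdot}_2\) is the norm of \(L^2\eqdef L^2([0,1];\R^d)\).

\subsection{Shallow causal transformer}

The network consists of a parameter-free lift, one masked-attention block with
\(H\) scalar heads, and a tokenwise readout with \(M\) hidden units.

\paragraph{Lift and masked attention.}
Put \(p_H\eqdef d+H+2\). A sequence \(z\in(\R^d)^n\) enters through the states
\(u_j\eqdef(z_j,j/n,1,0_H)\in\R^{p_H}\), \(j\in[n]\). Given rows
\(Q_r,K_r,V_r\in\R^{1\times p_H}\) and columns \(W_r\in\R^{p_H\times1}\),
collected in \(\theta\), the attention output at index \(i\) is
\begin{equation}
\label{eq:attention}
 \MAtt_\theta(u)_i\eqdef u_i+\sum_{r=1}^H W_r\,
 \frac{\sum_{j\leq i}e^{(Q_ru_i)(K_ru_j)}\,V_ru_j}
      {\sum_{j\leq i}e^{(Q_ru_i)(K_ru_j)}}.
\end{equation}

\paragraph{Pointwise readout.}
Let \(\MLP_\eta(v)\eqdef A_2\operatorname{ReLU}(A_1v+b_1)+b_2\), where \(\eta\)
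collects \(A_1\in\R^{M\times p_H}\), \(b_1\in\R^M\),
\(A_2\in\R^{d'\times M}\), and \(b_2\in\R^{d'}\). With
\(\Theta\eqdef(\theta,\eta)\), the transformer acts at length \(n\) by
\[
 T_{\Theta,n}(z)_i\eqdef\MLP_\eta\bigl(\MAtt_\theta(u)_i\bigr).
\]

\paragraph{Temporal realization.}
A continuous path \(x\) is lifted to \(u(s)\eqdef(x(s),s,1,0_H)\). Its output
\(T_{\Theta,\infty}(x)(t)\) is given by the same formulas, with \(u(t),u(s)\)
in place of \(u_i,u_j\) and \(\int_0^t\dd s\) in place of \(\sum_{j\leq i}\).
At \(t=0\), the ratio in \eqref{eq:attention} is read as \(V_ru(0)\).

\subsection{Regular inputs and continuously extendable targets}

Different lengths are linked by a modulus shared by all inputs and by a limit
shared by all targets.

\paragraph{Sequences and paths with a common modulus.}
Fix an \emph{admissible modulus}, that is, a continuous, nondecreasing, concave
function \(\omega:[0,1]\to[0,\infty)\) with \(\omega(0)=0\). With \(\Omega\)
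the closed unit ball of \(\R^d\), set
\begin{align*}
 X_n&\eqdef\bigl\{z\in\Omega^n:
   \norm{z_j-z_i}\leq\omega(\abs{j-i}/n)\text{ for all }i,j\bigr\},\\
 X_\infty&\eqdef\bigl\{x\in C([0,1];\Omega):
   \norm{x(t)-x(s)}\leq\omega(\abs{t-s})\text{ for all }s,t\bigr\}.
\end{align*}
Spaces of continuous paths carry the uniform norm. For a sequence \(z\) of
length \(n\), put \(z_0\eqdef z_1\) and let \(\In_nz\) be the piecewise-affine
path through the points \((j/n,z_j)\), \(0\leq j\leq n\).

\begin{definition}[Continuously extendable causal family]
\label{def:family}
Continuous maps \(F_n:X_n\to(\R^{d'})^n\), \(n\geq1\), form a
\emph{continuously extendable causal family} if \(F_n(z)_i\) depends on \(z\)
only through \(z_1,\ldots,z_i\), and some continuous
\(F_\infty:X_\infty\to C([0,1];\R^{d'})\) satisfies
\begin{equation}
\label{eq:extension}
 \lim_{n\to\infty}\ \sup_{z\in X_n}
 \norm{\In_nF_n(z)-F_\infty(\In_nz)}_\infty=0.
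\end{equation}
\end{definition}

\paragraph{Interpolation preserves the modulus.}
Condition~\eqref{eq:extension} presupposes that \(\In_nX_n\subset X_\infty\).
For completeness, here is the verification of
\citet[Lemma~D.1]{furuya2026universality}. If \(U\) is uniform on \((0,1)\) and
\(J_s\eqdef\lceil ns-U\rceil\), then \(\mathbb EJ_s=ns\) and
\((\In_nz)(s)=\mathbb Ez_{J_s}\in\Omega\). For \(s\leq t\) we have
\(J_s\leq J_t\), so Jensen's inequality gives
\(\norm{(\In_nz)(t)-(\In_nz)(s)}\leq\mathbb E\,\omega((J_t-J_s)/n)
\leq\omega(t-s)\).

\subsection{Universality theorems}

We state the discrete theorem first and then its counterpart for paths.

\paragraph{Discrete tokens.}
All but the last sentence of the following statement is Theorem~2.4 of
\citet{furuya2026universality}.

\begin{theorem}[Universality at all resolutions]
\label{thm:discrete}
Let \(\omega\) be an admissible modulus, \((F_n)_{n\geq1}\) a continuously
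extendable causal family, and \(\varepsilon>0\). There are \(H,M\geq1\) and
parameters \(\Theta\), independent of \(n\), such that
\begin{equation}
\label{eq:discrete}
 \sup_{n\geq1}\ \sup_{z\in X_n}\ \max_{i\in[n]}
 \norm{T_{\Theta,n}(z)_i-F_n(z)_i}<\varepsilon
\end{equation}
and all the matrices \(Q_r,K_r,V_r,W_r\) have operator norm at most one.
Moreover, for every sufficiently large \(m\), one may take \(H=dm+1\) and the
block \(\theta_m\) of \eqref{eq:heads}, which depends only on \((d,m)\) and
whose scores do not involve the tokens.
\end{theorem}

\begin{proof}[Sketch of proof]
By causality we may assume that \(z_j=z_i\) for \(j\geq i\). Let \(\bar z\) be
the step path of \(z\) and \(t\eqdef i/n\). Heads with score \(j/(kn)\) and
value \(z_j\) return a vector \(a_k\) that satisfies, exactly,
\[
 \int_0^1e^{s/k}\bar z(s)\dd s
 =a_k\int_0^te^{s/k}\dd s+z_i\int_t^1e^{s/k}\dd s.
\]
The right-hand side is a continuous function of the attention output and does
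not involve \(n\). Hence so is the orthogonal projection of \(\bar z\) onto the
first \(m\) exponentials. These projections converge to the identity uniformly
on compact sets. The readout moves the projection to the nearest admissible
input and applies \(F_\infty\), except at finitely many short lengths, where it
applies \(F_n\). Appendix~\ref{app:proof} gives the complete proof.
\end{proof}

\begin{remark}[Comparison with the original proof]
\label{rem:comparison}
The main ingredients of \citet[Appendix~D]{furuya2026universality} are replaced
as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt,topsep=3pt]
\item The compact space of evaluation states and the continuity of the target
on it (their Lemmas~D.3 and~D.4) give way to a cutoff in \(n\) and the triangle
inequality~\eqref{eq:triangle}.
\item The prefix laws, their weak continuity, their fibers, and the quotient
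argument (Proposition~D.5) give way to stopping the input. We take no limit of
masked averages, so prefixes of vanishing duration need no separate estimate.
Causality of \(F_\infty\) is never used.
\item Separation of measures on \(\R^{d+1}\) by nonlinear probes (Lemma~D.9)
and polynomial approximation in those probes give way to the completeness of
one sequence of exponentials in \(L^2\).
\end{enumerate}
Both proofs use the Arzel\`a--Ascoli theorem and the approximation theorem for
ReLU networks. The latter is unavoidable: on the ball \(\Omega\), it is the
case \(n=1\) of Theorem~\ref{thm:discrete} for \(F_n(z)_i=f(z_i)\).
\end{remark}

\paragraph{Continuous paths.}
The identity above also holds for temporal attention. It yields Theorem~2.6 of
\citet{furuya2026universality}.

\begin{theorem}[Universality in continuous time]
\label{thm:path}
Let \(\omega\) be an admissible modulus, and let
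\(F_\infty:X_\infty\to C([0,1];\R^{d'})\) be continuous, with
\(F_\infty(x)(t)\) depending on \(x\) only through \(x|_{[0,t]}\). For every
\(\varepsilon>0\), there are parameters \(\Theta\) of the form described in
Theorem~\ref{thm:discrete} such that
\[
 \sup_{x\in X_\infty}\norm{T_{\Theta,\infty}(x)-F_\infty(x)}_\infty
 <\varepsilon.
\]
When \(F_\infty\) is the limit of a family as in Definition~\ref{def:family},
\(\Theta\) can be chosen to satisfy \eqref{eq:discrete} as well.
\end{theorem}

\section{Conclusion}

With scores linear in normalized position, masked attention is a linear memory
that is exact on every grid. Universality across context lengths then reduces
to the convergence of orthogonal projections on compact sets, and all the
nonlinear dependence on the tokens can be left to the readout. The argument is
qualitative. The exponentials \(e^{s/k}\) are nearly dependent, and we do not
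bound the width or the weights of the readout. The converse characterization,
the rates, and the generalization bound of \citet{furuya2026universality} are
separate results that we do not reprove.

\clearpage
\appendix

\section{Proof of Theorems~\ref{thm:discrete} and~\ref{thm:path}}
\label{app:proof}

We show that attention determines a projection of the input, that these
projections converge, and that the targets can be evaluated on them. The
readout then comes from the following classical fact, which is Theorem~1 of
\citet{leshno1993nonpolynomial} applied to a Tietze extension of each
coordinate.
\begin{quote}
\emph{ReLU approximation.} If \(D\subset\R^p\) is compact, every continuous
\(g:D\to\R^{d'}\) is a uniform limit on \(D\) of one-hidden-layer ReLU
networks.
\end{quote}

For \(z\in X_n\), let \(\bar z\in L^2\) be the step path equal to \(z_j\) on
the cell \(((j-1)/n,j/n]\). Call \(z\) \emph{stopped at \(i\)} if \(z_j=z_i\)
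for all \(j\geq i\). Let \(P_m\) be the orthogonal projection of \(L^2\) onto
the finite-dimensional space
\[
 E_m\eqdef\Bigl\{s\mapsto\sum_{k=1}^me^{s/k}\xi_k:\
 \xi_1,\ldots,\xi_m\in\R^d\Bigr\}.
\]

\subsection{Masked attention determines an orthogonal projection}

Take \(H\eqdef dm+1\) and name the coordinates of a vector \(v\in\R^{p_H}\) by
\[
 v=(w,t,c,a_0,a_1,\ldots,a_m),
 \qquad w,a_1,\ldots,a_m\in\R^d,\quad t,c,a_0\in\R.
\]
The block \(\theta_m\) has one head for each \((k,\ell)\in[m]\times[d]\) and
one extra head:
\begin{equation}
\label{eq:heads}
\begin{array}{lllll}
 \text{head }(k,\ell):& Qv=c,& Kv=t/k,& Vv=w_\ell,&
   W=\text{basis vector of the coordinate }(a_k)_\ell,\\[2pt]
 \text{extra head}:& Qv=c,& Kv=0,& Vv=t,&
   W=\text{basis vector of the coordinate }a_0.
\end{array}
\end{equation}
Each of these matrices has operator norm at most one.

\begin{lemma}[Exact projection at every length]
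\label{lem:attention}
There is a continuous map \(R_m:\R^{p_H}\to L^2\) with the following property.
For all \(n\geq1\), \(i\in[n]\), and \(z\in X_n\) stopped at \(i\), the output
\(v\eqdef\MAtt_{\theta_m}(u)_i\) lies in \([-1,1]^{p_H}\) and satisfies
\[
 t=i/n,\qquad 2a_0-t=1/n,\qquad R_m(v)=P_m\bar z.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:attention} and \eqref{eq:heads}, the coordinates of \(v\) are
\(w=z_i\), \(t=i/n\), \(c=1\), \(a_0=(i+1)/(2n)\), and
\begin{equation}
\label{eq:exact}
 a_k=\frac{\sum_{j\leq i}e^{j/(kn)}z_j}{\sum_{j\leq i}e^{j/(kn)}}
    =\frac{\int_0^te^{s/k}\bar z(s)\dd s}{\int_0^te^{s/k}\dd s},
 \qquad k\in[m].
\end{equation}
The second equality holds because the integral of \(e^{s/k}\) over the
\(j\)-th cell is \(e^{j/(kn)}\) times the factor \(k(1-e^{-1/(kn)})\), which
does not depend on \(j\) and cancels. Each \(a_k\) is an average of points of
\(\Omega\), so \(v\in[-1,1]^{p_H}\). Since \(\bar z=w\) on \((t,1]\),
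\begin{equation}
\label{eq:moments}
 \int_0^1e^{s/k}\bar z(s)\dd s
 =k\bigl(e^{t/k}-1\bigr)a_k+k\bigl(e^{1/k}-e^{t/k}\bigr)w,
 \qquad k\in[m].
\end{equation}
Expanding in an orthonormal basis of \(E_m\) shows that, for \(f\in L^2\),
\(P_mf\) is a fixed linear function of the vectors
\(\int_0^1e^{s/k}f(s)\dd s\), \(k\in[m]\). For arbitrary \(v\in\R^{p_H}\),
define \(R_m(v)\) by applying this linear function to the right-hand sides of
\eqref{eq:moments}.
\end{proof}

\subsection{Convergence of the projections and extension of the targets}

The next two lemmas are standard Hilbert-space arguments and do not involve the
network.

\begin{lemma}[Uniform recovery on compact sets]
\label{lem:density}
As \(m\to\infty\), \(\norm{P_mf-f}_2\to0\) uniformly for \(f\) in any compact
subset of \(L^2\).
\end{lemma}

\begin{proof}
If \(f\) is orthogonal to every \(E_m\), the entire function
\(\zeta\mapsto\int_0^1e^{\zeta s}f(s)\dd s\) vanishes at all the points
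\(1/k\), hence identically. In particular, the Fourier coefficients of \(f\)
vanish, and \(f=0\). The increasing spaces \(E_m\) therefore have dense union,
so the continuous functions \(f\mapsto\norm{P_mf-f}_2\) decrease pointwise to
zero. Dini's theorem makes the convergence uniform on compact sets.
\end{proof}

\begin{lemma}[Extension by nearest points]
\label{lem:extension}
There are uniformly continuous maps \(G_n,G_\infty:L^2\to C([0,1];\R^{d'})\)
such that \(G_n(\bar z)=\In_nF_n(z)\) for \(z\in X_n\) and
\(G_\infty(x)=F_\infty(x)\) for \(x\in X_\infty\).
\end{lemma}

\begin{proof}
The sets \(X_n\) and \(X_\infty\) are nonempty, convex, and compact, the latter
by Arzel\`a--Ascoli. The maps \(z\mapsto\bar z\) and \(x\mapsto x\) into
\(L^2\) are linear, continuous, and injective, so they are homeomorphisms onto
compact convex sets. On these sets, \(\bar z\mapsto\In_nF_n(z)\) and
\(F_\infty\) are therefore uniformly continuous for \(\norm{\cdot}_2\). Compose
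each with the nearest-point projection of \(L^2\) onto its domain, which is
\(1\)-Lipschitz.
\end{proof}

\subsection{Assembly of the readout}

One decoder serves all long sequences, and only finitely many lengths remain.

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
\emph{Long sequences.}
Let \(z\in X_n\). On the \(j\)-th cell, \(\In_nz\) lies on the segment from
\(z_{j-1}\) to \(z_j\), so \(\norm{\bar z-\In_nz}_2\leq\omega(1/n)\). Since
\(P_m\) has norm one and \(\In_nz\in X_\infty\),
\begin{equation}
\label{eq:triangle}
 \norm{P_m\bar z-\In_nz}_2
 \leq\omega(1/n)+\sup_{x\in X_\infty}\norm{P_mx-x}_2.
\end{equation}
By Lemma~\ref{lem:density}, the right-hand side tends to zero as
\(\min\{n,m\}\to\infty\). The map \(G_\infty\) is uniformly continuous and
\(G_\infty(\In_nz)=F_\infty(\In_nz)\). Together with \eqref{eq:extension}, this
gives an integer \(N\) such that
\begin{equation}
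\label{eq:long}
 \norm{G_\infty(P_m\bar z)-\In_nF_n(z)}_\infty\leq\varepsilon/3
 \qquad(n>N,\ m>N,\ z\in X_n).
\end{equation}

\smallskip\noindent\emph{Short sequences.}
Apply Lemma~\ref{lem:density} to the \(N\) compact sets
\(\{\bar z:z\in X_n\}\), \(n\leq N\). By uniform continuity of
\(G_1,\ldots,G_N\), every sufficiently large \(m>N\) satisfies
\begin{equation}
\label{eq:short}
 \norm{G_n(P_m\bar z)-\In_nF_n(z)}_\infty\leq\varepsilon/3
 \qquad(n\leq N,\ z\in X_n).
\end{equation}
Fix such an \(m\).

\smallskip\noindent\emph{One readout for all lengths.}
Inside the box \(\{v\in[-1,1]^{p_H}:t\geq0\}\), consider the disjoint compact
sets
\[
 D_n\eqdef\{2a_0-t=1/n\}\quad(n\leq N),
 \qquad
 D_\infty\eqdef\{2a_0-t\leq1/(N+1)\}.
\]
On their union \(D\), define the continuous function
\[
 g(v)\eqdef G_\nu\bigl(R_m(v)\bigr)(t)
 \qquad\text{for }v\in D_\nu,\quad\nu\in\{1,\ldots,N,\infty\}.
\]
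By ReLU approximation, choose \(M\) and \(\eta\) with
\(\norm{\MLP_\eta-g}\leq\varepsilon/3\) on \(D\), and put
\(\Theta\eqdef(\theta_m,\eta)\).

\smallskip\noindent\emph{Error bound.}
Let \(z\in X_n\) and \(i\in[n]\). The sequence
\((z_{\min\{j,i\}})_{j=1}^n\) belongs to \(X_n\), because \(\omega\) is
nondecreasing. Substituting it for \(z\) changes neither \(F_n(z)_i\) nor
\(T_{\Theta,n}(z)_i\), so we may assume that \(z\) is stopped at \(i\). By
Lemma~\ref{lem:attention}, the attention output \(v\) lies in \(D_\nu\), where
\(\nu=n\) if \(n\leq N\) and \(\nu=\infty\) otherwise, and
\(g(v)=G_\nu(P_m\bar z)(i/n)\). Evaluating \eqref{eq:short} or \eqref{eq:long}
at time \(i/n\) gives \(\norm{g(v)-F_n(z)_i}\leq\varepsilon/3\). Hence
\(\norm{T_{\Theta,n}(z)_i-F_n(z)_i}\leq2\varepsilon/3\), which proves
\eqref{eq:discrete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Use the same construction, with \(N\eqdef0\) if no discrete family is given. By
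Lemmas~\ref{lem:density} and~\ref{lem:extension}, every sufficiently large
\(m\) also satisfies
\(\norm{G_\infty(P_mx)-F_\infty(x)}_\infty\leq\varepsilon/3\) on \(X_\infty\);
choose \(m\) accordingly. Given \(x\in X_\infty\) and \(t\in[0,1]\), causality
lets us replace \(x\) by \(x(\min\{\cdot,t\})\in X_\infty\). The temporal
attention output \(v\) then lies in \([-1,1]^{p_H}\) and has time coordinate
\(t\), \(w=x(t)\), and \(a_0=t/2\), so \(v\in D_\infty\). For \(t>0\), \(a_k\)
is by definition the last ratio in \eqref{eq:exact} with \(x\) in place of
\(\bar z\), so \eqref{eq:moments} holds for \(x\). It also holds at \(t=0\),
where \(x\equiv w\) and the coefficient of \(a_k\) vanishes. Thus
\(R_m(v)=P_mx\), and
\(\norm{T_{\Theta,\infty}(x)(t)-F_\infty(x)(t)}\leq2\varepsilon/3\).
\end{proof}

\end{document}
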